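# Prophet inequality for bipartite matching with forward-looking buyers: merits of pricing both sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian bipartite matching with independent edge values, Gravin and Wang obtain a third of the prophet's value by giving each vertex a static price and accepting every feasible edge that covers its two prices. We ask what happens when the left vertices are unit-demand buyers who decide for themselves when to stop. If the inventory is hidden, item prices alone give ratio 3 in every Nash equilibrium, and no non-negative vertex prices guarantee a smaller constant. If past values and sales are public, the best ratio of deterministic item prices under adversarial arrival order is $\Theta(\log n)$ for $n$ buyers, even in subgame perfect equilibrium. Pricing both sides restores a constant: we obtain ratio 4 in every Nash equilibrium, whatever the buyers learn about past values and sales. This is optimal among deterministic rules that, like that of Gravin and Wang, use only each pair's probability of being in the optimum and its expected contribution to it. If both sides are strategic and bargain efficiently under public information, we obtain ratio 5. Our lower bounds use parallel edges, as the original model allows.

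## 1 Introduction

A prophet inequality compares an online decision maker with a prophet who sees all values in advance. For independent non-negative rewards $X_1,\dots,X_n$, Krengel and Sucheston [KS77] proved that some stopping time $\tau$ satisfies
$$2\cdot\mathbf E[X_\tau]\ge \mathbf E[\max_i X_i].$$
Samuel-Cahn [SC84] showed that a fixed threshold suffices. A threshold can be posted as a price, and a buyer who appears only once has no reason to refuse a profitable offer. This is why prophet inequalities turn so readily into mechanisms.

**Matching.** Gravin and Wang [GW19] study a bipartite multigraph whose edges arrive one at a time with independent values. Their *vertex-additive* policy fixes prices $l_i$ on the left and $r_j$ on the right. It accepts an available edge $(i,j)$ whenever its value is at least $l_i+r_j$, and it has ratio 3. Part of their motivation is a market in which preferences develop over time. The left vertices are then buyers, and an edge is a passing opportunity for one buyer to purchase one item.

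**Forward-looking buyers.** Such a buyer appears many times, and she need not follow the policy. Take one buyer and one item, joined by two edges. The first has value 5. The second has value $5+1/\delta$ with probability $\delta$, and $0$ otherwise. The prophet gets 6, and the prices of [GW19] are $l=r=2$. The buyer gains 1 from the first edge and $1+\delta$ in expectation from the second. So she waits, and the welfare is $1+5\delta$, about a sixth of the optimum.

With several buyers, the value of waiting also depends on how the others react to it. We therefore ask: *do static vertex prices still give a prophet inequality when the buyers play an equilibrium?*

**Our results.** They do, but which prices are needed depends on what the buyers see. The table gives the best ratio between the prophet's value and the welfare of the worst equilibrium, for deterministic non-negative prices and $n$ buyers. The matrices $M$ and $Q$ are the two statistics of the optimum from which [GW19] compute their prices (Section 2).

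| Prices | Hidden inventory | Arbitrary signals about past values and sales |
|---|---|---|
| Item prices ($l=0$) | $3$ | $\Theta(\log n)$ |
| Vertex-additive, computed from $M,Q$ | $3$ | $4$ |
| Vertex-additive, unrestricted | $3$ | between $3$ and $4$ |

With hidden inventory, a buyer learns that an item is gone only by trying to buy it. The seller can then post the right prices of [GW19] and drop the left ones (Theorem 3.4). The constant 3 cannot be improved, even if the seller knows the arrival order and selects the equilibrium (Theorem 4.1).

When the history is public, a buyer who waits may provoke her competitors into buying early. We construct one family of markets in which this defeats *every* vector of item prices, by a factor $\Omega(\log n)$, under an order chosen after the prices (Theorem 4.2). The equilibrium is obtained by backward induction, so all threats in it are credible. A single uniform price matches this bound (Theorem 3.5).

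The left prices are thus dispensable in a hidden market and necessary in a public one. With them we get ratio 4, and the seller need not know what the buyers observe (Theorem 3.4). No deterministic rule based on $M$ and $Q$ does better (Theorem 4.3). We do not determine whether fuller use of the distributions can beat 4. Finally, the method gives ratio 5 when both endpoints of an edge are agents who bargain efficiently under public information (Theorem 3.6).

### 1.1 Related Work

When a central algorithm takes the decisions, the ratio 3 has been improved by Ezra et al. [EFGT20], by MacRury et al. [MMG23], and to $(3+\sqrt5)/2$ by Aminian et al. [ANN26]. Implicitly defined prices have been extended to bundles of bounded size [CCFPW22] and to intersections of matroids [KP26, MNV26]. Feldman et al. [FGL15] get ratio 2 from item prices when each buyer makes her whole choice in one visit. In these models no buyer weighs a present offer against a future one. We know of no earlier welfare guarantee for the game studied here.

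**Competition and waiting.** Ezra et al. [EFK21] and Gensbittel et al. [GPR21] study equilibria of agents who compete for a common stream of rewards, without prices. Board and Skrzypacz [BS16] study revenue from buyers who know their values and time their purchases. Kleinberg et al. [KWW16] and Bowers and Waggoner [BW22] coordinate search and matching through descending prices.

Our upper bounds combine two known ideas. One is the semi-linear system of [GW19], together with its accounting of revenue and surplus. The other is a deviation that imitates equilibrium play until the moment of purchase, which comes from the analysis of sequential auctions [PST12, ST12].

## 2 Preliminaries

Let $G$ be a bipartite multigraph on a set $L$ of $n$ buyers and a set $R$ of items. Edge values are independent and non-negative, with finite means. The edges arrive in a fixed order $e(1),\dots,e(T)$, and $v_t$ denotes the value of $e(t)$. The seller knows $G$ and the distributions, but not the order. He posts deterministic prices $l_i,r_j\ge0$. The *net value* of $e(t)=(i,j)$ is $v_t-l_i-r_j$.

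**The market game.** A buyer is *active* until she makes a purchase. When $e(t)=(i,j)$ arrives and $i$ is active, she sees $v_t$ and a signal, and then either *requests* or *declines* the edge. If she requests it and $j$ is unsold, she buys $j$ and leaves with utility equal to the net value. A request for a sold item fails at no cost. A buyer who never buys has utility 0. Buyers are risk neutral and know the instance, the prices and the order.

A signal may be any function of earlier values, earlier sales and independent randomness. The inventory is *hidden* if there are no signals. The market is *public* if the signals reveal all earlier values and sales.

An active buyer knows that all her earlier requests failed. Hence a strategy is simply a function of her own values, her signals and her private coins. In a public market we also consider subgame perfect equilibria. There, at every history, a buyer who is offered an unsold item compares its net value with her expected utility from declining. Equilibria of both kinds exist when the supports are finite, as they are in all our lower bounds.

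**Approximation guarantees.** The *welfare* is the expected total value of the purchased edges. Fix a maximum-value matching for each value profile, and let $\mathrm{opt}$ be its expected value. Let $\chi_{ij}$ be the value of its edge between $i$ and $j$, or $0$ if it has none. Let $Q_{ij}$ be the probability that it has such an edge, and let $M_{ij}=\mathbf E[\chi_{ij}]$. Then $\mathrm{opt}=\sum_{i,j}M_{ij}$, and all row and column sums of $Q$ are at most 1.

Write $[z]^+=\max(z,0)$. For $\theta\ge0$,
$$S_{ij}(\theta):=\sum_{t:\,e(t)=(i,j)}\mathbf E[v_t-\theta]^+\ \ge\ \mathbf E[\chi_{ij}-\theta]^+\ \ge\ [M_{ij}-\theta Q_{ij}]^+. \tag{1}$$
The first inequality keeps only the edge used by the optimum, and the second is Jensen's inequality.

## 3 Posted Prices

Let $A$ be a non-negative $L\times R$ matrix, and let $x,y$ be non-negative vectors indexed by $L$ and $R$. Call $(A,x,y)$ *$(\alpha,\beta)$-admissible* if for all $i$ and $j$
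$$\sum_{j'}A_{ij'}\le x_i,\qquad \sum_{i'}A_{i'j}\le y_j,\qquad A_{ij}\le S_{ij}(\alpha x_i+\beta y_j).$$
Put $|A|=\sum_{i,j}A_{ij}$. We first show that admissible triples yield prices with equilibrium welfare at least $|A|$, and then choose the triples.

### 3.1 Analysis of vertex-additive prices

Welfare is the seller's revenue plus the buyers' expected utilities $U_i$.

**Revenue.** As in [GW19], the revenue depends only on which vertices are covered:
$$\mathrm{Rev}=\sum_i l_i\Pr[i\text{ buys}]+\sum_j r_j\Pr[j\text{ is sold}]. \tag{2}$$

**Surplus.** We bound $U_i$ from below by the utility of a deviation. When the inventory is hidden, a plain threshold strategy will do.

**Lemma 3.1.** *Let $(A,x,y)$ be $(1,1)$-admissible, and post $l=0$, $r=y$. With hidden inventory, every Nash equilibrium has welfare at least $|A|$.*

*Proof.* Fix all values and coins. This fixes the set of edges that each buyer would request while active. Fix a buyer $i$, and compare the equilibrium run with the *reduced* run in which $i$ requests nothing. We claim that at all times:

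- every item sold in the reduced run is sold in the equilibrium run;
- every buyer other than $i$ who is active in the reduced run is active in the equilibrium run.

Requests by $i$ preserve both statements. Consider a request $(i',j)$ with $i'\ne i$. If it succeeds in the reduced run, then $i'$ was active in both runs, so afterwards $j$ is sold in both. If it succeeds in the equilibrium run, then $j$ was unsold in both runs, so afterwards $i'$ is inactive in both. This proves the claim. In particular, the set $Y_i$ of items never sold in the reduced run contains every item never sold in equilibrium.

Let $i$ deviate by requesting exactly the edges of net value greater than $x_i$, and let $D$ be the event that she then buys. For $e(t)=(i,j)$, let $F_t$ be the event that, under this deviation, $i$ is active and $j$ is unsold just before time $t$. This event is independent of $v_t$. Until $i$ buys, the market follows the reduced run, so $F_t$ holds whenever $D$ fails and $j\in Y_i$. Therefore
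$$
\begin{aligned}
U_i&\ge x_i\Pr[D]+\sum_j\sum_{t:\,e(t)=(i,j)}\Pr[F_t]\,\mathbf E[v_t-x_i-y_j]^+\\
&\ge\sum_jA_{ij}\big(\Pr[D]+\Pr[\text{not }D,\ j\in Y_i]\big)\ \ge\ \sum_jA_{ij}\Pr[j\text{ is never sold in equilibrium}].
\end{aligned}
$$
By (2), $\mathrm{Rev}\ge\sum_{i,j}A_{ij}\Pr[j\text{ is sold}]$. Adding the bounds gives $|A|$. ∎

With signals the comparison of the two runs fails, because other buyers may react to the fact that $i$ has not bought. We use a deviation that nobody can detect until it is complete.

**Lemma 3.2.** *Let $(A,x,y)$ be $(2,1)$-admissible, and post $l=x$, $r=y$. For any signals, every Nash equilibrium has welfare at least $|A|$.*

*Proof.* All events below refer to the equilibrium run. Let $\tau_i$ be the first time at which $i$ is active and is offered an unsold item at net value greater than $x_i$. Put $\tau_i=\infty$ if there is no such time.

Let $i$ deviate as follows. She requests every edge of net value greater than $x_i$, declines every edge of negative net value, and otherwise follows her equilibrium strategy. Her utility is then never negative.

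Suppose that $\tau_i<\infty$. Before $\tau_i$, all her equilibrium requests and all her additional requests fail. Failed requests do not affect signals, so the two runs have the same sales until $\tau_i$. At that time the deviating buyer purchases $e(\tau_i)$.

For $e(t)=(i,j)$, let $F_t$ be the event that $\tau_i\ge t$ and that $i$ is active and $j$ unsold just before $t$. It is independent of $v_t$. Hence
$$
\begin{aligned}
U_i&\ge x_i\Pr[\tau_i<\infty]+\sum_j\sum_{t:\,e(t)=(i,j)}\Pr[F_t]\,\mathbf E[v_t-2x_i-y_j]^+\\
&\ge\sum_jA_{ij}\big(\Pr[\tau_i<\infty]+\Pr[\tau_i=\infty,\ i\text{ never buys},\ j\text{ is never sold}]\big).
\end{aligned}
$$
By (2), $\mathrm{Rev}\ge\sum_{i,j}A_{ij}(\Pr[i\text{ buys}]+\Pr[j\text{ is sold}])$. For each pair $(i,j)$, the four events in these two bounds cover the probability space. ∎

### 3.2 Choice of the parameters

The next lemma is a reweighted form of the system in [GW19], which is the case $\alpha=\beta=1$. Convex potentials of this kind also appear in [MNV26].

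**Lemma 3.3.** *For all $\alpha,\beta>0$ there is an $(\alpha,\beta)$-admissible triple, depending only on $M$ and $Q$, with $\mathrm{opt}\le(1+\alpha+\beta)|A|$.*

*Proof.* Put $A_{ij}=[M_{ij}-Q_{ij}(\alpha x_i+\beta y_j)]^+$, which is zero when $Q_{ij}=0$. The function
$$\frac\alpha2\sum_ix_i^2+\frac\beta2\sum_jy_j^2+\sum_{i,j:\,Q_{ij}>0}\frac{A_{ij}^2}{2Q_{ij}}$$
of the real vectors $x,y$ is differentiable and strongly convex. At its minimizer the gradient vanishes, which says that $x_i=\sum_jA_{ij}$ and $y_j=\sum_iA_{ij}$. So $x,y\ge0$, and admissibility follows from (1). Finally,
$$\mathrm{opt}\le\sum_{i,j}\big(A_{ij}+Q_{ij}(\alpha x_i+\beta y_j)\big)\le|A|+\alpha\sum_ix_i+\beta\sum_jy_j=(1+\alpha+\beta)|A|.\qquad∎$$

The three lemmas together give our main guarantee.

**Theorem 3.4.** *From $M$ and $Q$ alone one can choose*

1. *item prices under which, with hidden inventory, every Nash equilibrium has welfare at least $\mathrm{opt}/3$;*
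2. *vertex-additive prices under which, for any signals, every Nash equilibrium has welfare at least $\mathrm{opt}/4$.*

*Both guarantees hold for every arrival order.*

Lemma 3.2 also applies to item prices if they are all equal.

**Theorem 3.5.** *Every instance has a single price, common to all items, under which every Nash equilibrium has welfare $\Omega(\mathrm{opt}/\log(2n))$, for any signals and any order.*

*Proof.* The item price $2\theta$ defines the same game as the prices $l_i=r_j=\theta$. Let $W$ be the supremum, over $\theta$, of the welfare that it guarantees. Put $N(z)=\sum_{i,j}\Pr[\chi_{ij}>z]$, so that $N\le n$ and $\mathrm{opt}=\int_0^\infty N(z)\,dz$. We may assume $\mathrm{opt}>0$.

Take $x_i=y_j=\theta$. By (1), the matrix $A_{ij}=\theta\Pr[\chi_{ij}>4\theta]$ gives a $(2,1)$-admissible triple. Lemma 3.2 therefore shows that $N(z)\le4W/z$ for all $z>0$.

For $\theta=\mathrm{opt}$, the matrix $A_{ij}=\mathbf E[\chi_{ij}-3\,\mathrm{opt}]^+$ also gives such a triple. Hence $\int_{3\mathrm{opt}}^\infty N(z)\,dz\le W$. Splitting the integral at $\mathrm{opt}/(2n)$ and at $3\,\mathrm{opt}$ yields
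$$\mathrm{opt}\le\mathrm{opt}/2+4W\ln(6n)+W.\qquad∎$$

### 3.3 Bargaining between the two sides

Now let every vertex $u\in L\cup R$ be an agent. An edge is a meeting. If its endpoints match, they pay $l_i+r_j$ and divide the rest of its value.

Public information is described by a filtration $(\mathcal F_t)_{t=0}^T$. The value $v_t$ and the decision on $e(t)$ are $\mathcal F_t$-measurable, and $v_t$ is independent of $\mathcal F_{t-1}$. The final payoffs $\pi_u\ge0$ add up to the total net value of the matching. Put $Z_u(t)=\mathbf E[\pi_u\mid\mathcal F_t]$. We call the outcome *pairwise efficient* if
$$Z_i(t)+Z_j(t)\ge v_t-l_i-r_j \tag{3}$$
whenever $e(t)=(i,j)$ arrives with both endpoints unmatched.

Condition (3) says that two agents never pass up a deal that would benefit both. For example, it holds under backward induction if a pair matches whenever the net value exceeds the sum of their continuation values. The excess may be divided in any proportions, as in Nash bargaining or take-it-or-leave-it offers.

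**Theorem 3.6.** *There are vertex-additive prices, depending only on $M$ and $Q$, under which every pairwise efficient outcome has welfare at least $\mathrm{opt}/5$.*

*Proof.* Take the $(2,2)$-admissible triple of Lemma 3.3 and post $l=x$, $r=y$. Write $s_u$ for the price of vertex $u$. Let $\tau_u$ be the first $t\ge0$ with $Z_u(t)>s_u$. Let $O_u=Z_u(\tau_u)-s_u$ if there is such a time, and $O_u=0$ otherwise. Optional stopping for the non-negative martingale $Z_u$ gives
$$\mathbf E[\pi_u]\ge s_u\Pr[\tau_u<\infty]+\mathbf E[O_u].$$

For $e(t)=(i,j)$, let $F_t\in\mathcal F_{t-1}$ be the event that both endpoints are unmatched before $t$ and $\tau_i,\tau_j\ge t$. On this event (3) implies
$$[v_t-2x_i-2y_j]^+\le[Z_i(t)-x_i]^++[Z_j(t)-y_j]^+=O_i\mathbb 1[\tau_i=t]+O_j\mathbb 1[\tau_j=t].$$
Summing over $t$ and taking expectations, we get
$$\sum_u\mathbf E[O_u]\ge\sum_{i,j}A_{ij}\Pr[\tau_i=\tau_j=\infty\text{ and neither }i\text{ nor }j\text{ is ever matched}].$$
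Now add the revenue and the terms $s_u\Pr[\tau_u<\infty]$. Each $A_{ij}$ is then multiplied by the probabilities of five events that cover the probability space. So the welfare is at least $|A|\ge\mathrm{opt}/5$. ∎

## 4 Lower Bounds

We call an edge with a deterministic value *sure*. A *ticket* is an edge that takes one positive value with small probability, in which case it *wins*, and has value 0 otherwise.

### 4.1 Vertex-additive prices under any signals

In the following market, high prices make buyers wait too long, while low prices let less important buyers take the items.

Fix $K\ge2$, and put $\delta=1/K$ and $N=5K$. Take the complete $N$-ary tree with $K$ levels. Give a node $a$ of depth $d$ the weight $w_a=N^{-d}$, so that every level has total weight 1. Each node $a$ carries a buyer $a$, an item $a$, and the following edges:

- a sure *cross edge* $(b,a)$ of value $w_a$, for every proper descendant $b$ of $a$;
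- a sure *own edge* $(a,a)$ of value $(2-2\delta)w_a$;
- a ticket $(a,a)$ that has value $w_a/\delta$ with probability $\delta$.

The cross edges arrive first, in increasing depth of their items. Then each own edge arrives, followed immediately by its ticket. Taking the ticket when it wins, and the own edge otherwise, shows that
$$\mathrm{opt}\ge K\big(1+2(1-\delta)^2\big)\ge3K-4.$$

Fix prices, signals and a Nash equilibrium. Put $p_a=l_a+r_a$, and call $a$ *cheap* if $p_a\le(1-\delta)w_a$. If $a$ is not cheap, then
$$(2-2\delta)w_a-p_a<w_a-\delta p_a.$$
The right side is the expected utility of waiting for the ticket. So the own edge of such a node is almost surely not bought.

Next let $a$ be cheap, and let $b$ be a cheap proper descendant of $a$. The cross edge $(b,a)$ has net value at least $\delta w_a-w_b\ge4w_a/N$. The later sure edges of $b$ have value at most $2w_a/N$, and her ticket has mean at most $w_a/N$. Declining thus gives her at most $3w_a/N$. Since a failed request is free, she almost surely buys $a$ if she is active and $a$ is unsold. Hence, if item $a$ survives the cross edges, all its cheap proper descendants have bought items of proper ancestors of $a$. There are fewer than $K$ such items.

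Call a node *lucky* if its own edge is bought. We have shown that a lucky node is cheap and has fewer than $K$ lucky proper descendants. The topmost lucky nodes form an antichain, so their total weight is at most 1. The total weight of all lucky nodes is therefore at most $1+K/N<2$.

Item $a$ yields $w_a$ through a cross edge, at most $2w_a$ if $a$ is lucky, and otherwise at most $w_a$ in expectation. So the welfare is at most $K+2$. Letting $K$ grow proves the following.

**Theorem 4.1.** *For every $\varepsilon>0$ there are an instance and a fixed order such that, for all non-negative vertex-additive prices and all signals, every Nash equilibrium has welfare at most $(1/3+\varepsilon)\,\mathrm{opt}$.*

### 4.2 Item prices in a public market

A small example shows the effect that we will use. Items $a$ and $a'$ cost $1$ and $\delta$. Four edges arrive in turn:

1. buyer 1 values $a'$ at $2\delta$;
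2. buyer 2 values $a$ at $1+\delta$;
3. buyer 1 values $a$ at $3$;
4. buyer 2 values $a$ at $2$ with probability $2\delta$, and at $0$ otherwise.

If buyer 1 has left, buyer 2 prefers to wait for her ticket. If buyer 1 is still present, waiting would lose the item, so buyer 2 buys it at once. Buyer 1 therefore settles for $a'$, and the welfare is $6\delta$.

This example is tuned to its prices. To defeat all prices, we give a few *rivals* offers at every value on a fine grid. The order disposes of the unwanted offers at the start, when the rivals still expect too much from the future to accept them.

**The instance.** Fix $k\ge3$, and put $\mu=k^{-3}$ and $V=k^7$. Take $k^2$ disjoint copies of the following market. It has *regular* buyers and items indexed by $1,\dots,k$, and buyer $i$ has a sure edge of value $1/j$ to each item $j\ge i$. Thus $\mathrm{opt}\ge k^2\ln k$.

Add $k$ rivals, so that $n=k^3+k$. Join every rival to each of the $k^3$ items by

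- $2k$ tickets, each of value $V$ with probability $\mu/V$;
- $k$ sure edges of value $z$, for every multiple $z$ of $\mu/2$ in $[0,2]$.

The means of all tickets add up to $2k^2$. So the rivals contribute at most $2k^2+2k$ to the welfare, and the probability that any ticket wins is at most $2k^2/V$.

Fix item prices. Call an item of index $j$ *open* if its price is less than $1/j$. We consider the subgame perfect equilibrium in which indifferent buyers decline. In it, regular buyers purchase only open items. If fewer than $3k^2$ items are open, the welfare is at most $6k^2$ in any order. Assume from now on that at least $3k^2$ items are open.

**The order.** In each copy, list the indices of the open items as $j_1>j_2>\cdots$. Let $m$ be the largest number with $j_m\ge m$, or $0$ if no item is open. Call the buyers $i\le m$ *trapped*, and call item $j_i$ the *bait* of buyer $i$.

Since $j_i\ge m\ge i$, each trapped buyer is adjacent to her bait, and the baits of one copy have total value at most 1. Every other open item has index at most $m$. Thus the only open items adjacent to untrapped regular buyers are baits.

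The edges arrive in four phases.

1. The sure edges of the rivals that are not used in phase 3.
2. The tickets that are not used in phase 3.
3. One *round* for each trapped buyer $b$. It starts with the edge from $b$ to her bait. It continues with one *triple* for every other open item $a$ adjacent to $b$ that is not the bait of an earlier round. If $a$ has index $j$, the triple consists of a sure edge from rival $j$ to $a$, then the edge $(b,a)$, then a ticket from rival $j$ to $a$.
4. All remaining edges of the regular buyers.

The triples of one round have distinct items and distinct rivals. An item lies in at most $k$ triples, and a rival in at most $k^3$.

If the rival of a triple takes part in exactly $q$ later triples, we choose her sure edge so that its net value lies in
$$(q\mu,\ q\mu+\mu/2]. \tag{4}$$
This is possible because the item costs less than 1, $(q+1)\mu\le1$, and every grid value occurs $k$ times.

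**Waiting is punished.** Consider any history at which a rival's remaining edges are those of her last $q$ triples. Her continuation utility is then at most $q\mu$. This follows by induction on $q$: her next sure edge gives less than $q\mu$ by (4), and declining it gives at most $\mu+(q-1)\mu$.

*Claim 1. Suppose that at the start of a triple in the round of $b$, buyer $b$ is active and the baits of earlier rounds are sold. Suppose also that the rivals of this and all later triples of the round are active, and their items are unsold. Then the continuation utility of $b$ is 0.*

*Proof.* We use backward induction over the triples of the round. If $b$ is still active after the present triple, her continuation utility is 0. Indeed, either the hypothesis holds at the next triple, or her remaining edges all lead to items that are sold or not open.

So $b$ will buy the open item $a$ of the present triple if it is unsold at her turn. If the rival declines, she therefore loses her ticket for $a$ and gets at most $q\mu$. By (4) she strictly prefers to buy $a$. This leaves $b$ with utility 0. ∎

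**Otherwise the rivals wait.** Call a history *quiet* if no ticket has won, every bait edge so far has been bought, and nothing else has been bought.

*Claim 2. In equilibrium the history stays quiet until a ticket wins.*

*Proof.* We show by backward induction on time that, at a quiet history, the equilibrium action on any edge other than a winning ticket keeps the history quiet.

A losing ticket is declined. At the middle edge of a triple, the regular buyer has already left. In phase 4 the active regular buyers are untrapped, and all open items adjacent to them are sold. A bait edge has positive net value, while declining it gives 0 by Claim 1 (or trivially, if the round has no triples). So it is bought.

It remains to treat a sure edge of a rival. Let $H$ be a set of her later tickets whose items are open and, along the quiet history, are unsold when these tickets arrive. She can decline now and afterwards request only winning tickets in $H$. By the induction hypothesis, the history then stays quiet until some ticket wins. Each ticket in $H$ is the first to win with probability at least $(\mu/V)(1-2k^2/V)$, and it then gives her at least $V-1$. Her continuation utility is therefore at least
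$$|H|\,\mu\,(1-\eta),\qquad\text{where }\eta=\frac{2k^2+1}{V}<\frac\mu2.$$

In phase 1, let $H$ consist of her phase 2 tickets for open items. There are at least $k$ of these for each open item, so $|H|\mu\ge3$. The bound exceeds 2, and hence every sure value.

In phase 3, let $H$ consist of her tickets in the present triple and in her $q$ later triples. The item of a triple is not the bait of that round or of an earlier one, so these tickets qualify. The bound is at least $(q+1)\mu-\eta>q\mu+\mu/2$, which exceeds the net value by (4).

In both cases she declines. ∎

If no ticket wins, only baits are sold, and their total value is at most $k^2$. Otherwise the regular buyers obtain at most $k^3$. The welfare is thus at most
$$k^2+k^3\cdot\frac{2k^2}{V}+2k^2+2k\le6k^2.$$
Comparing this with $\mathrm{opt}\ge k^2\ln k$ gives a bound that matches Theorem 3.5.

**Theorem 4.2.** *For arbitrarily large $n$ there is an instance with $n$ buyers and polynomially many edges with the following property. For every non-negative vector of item prices, there are an order and a subgame perfect equilibrium of the public market with welfare $O(\mathrm{opt}/\log n)$.*

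### 4.3 Prices computed from $M$ and $Q$

Consider any deterministic rule that maps $(M,Q)$ to non-negative vertex prices. Let $l,r$ be its output when $M$ and $Q$ are both the $n\times n$ identity matrix. We build a public market with these matrices, so that $\mathrm{opt}=n$. Put $p_a=l_a+r_a$ and $\delta=1/n$.

**Indices with $p_a\ge1/2$.** Join buyer $a$ to item $a$ by a sure edge of value $3/4$, followed by a ticket that has value $3/4+1/(4\delta)$ with probability $\delta$. The expected maximum of the two is 1.

The sure edge has net value $z=3/4-p_a\le1/4$. If $z\ge0$, waiting gives $1/4+\delta z>z$. So the sure edge is always declined, and this index contributes at most $1/4+3\delta/4$ to the welfare.

**Indices with $p_a<1/2$.** Call these indices *cheap*, and give each a sure edge $(a,a)$ of value 1. If there are at least two, set aside two of them, $g$ and $h$, with $r_g\le r_h$. Add a sure edge $(h,g)$ of value 1, and start the order with $(h,g),(h,h),(g,g)$. Buyer $h$ weakly prefers item $g$, and we let her buy it. Buyer $g$ then stays active.

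Split the other cheap indices into pairs, with at most one left over. Each pair can be labelled $a,b$ so that $l_a+r_b<1/2$, because $p_a+p_b<1$. For each pair, the following sure edges arrive consecutively:
$$(a,b)\text{ of value }\tfrac12,\qquad(g,a)\text{ of value }l_g+r_a<1,\qquad(a,a),\qquad(b,b).$$

All remaining edges of buyer $g$ have net value 0, so she is always indifferent. We let her request $(g,a)$ exactly when buyer $a$ is still active, and complete the profile by backward induction. Buyer $a$ would get nothing by declining $(a,b)$, so she buys it. Buyer $g$ then declines, and the pair contributes $1/2$.

**The optimum is diagonal.** Among the cheap indices, the only edges of value 1 are the diagonal edges and $(h,g)$, and all other edges have smaller value. Item $h$ has no edge except $(h,h)$. So the diagonal is the unique optimum there, and $M$ and $Q$ are indeed identity matrices.

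The indices $g,h$ together contribute 1, and a leftover cheap index contributes at most 1. The total welfare is at most $n/4+3$, which shows that part 2 of Theorem 3.4 is tight.

**Theorem 4.3.** *For every deterministic rule that computes non-negative vertex prices from $M$ and $Q$, and every $\varepsilon>0$, there are an instance, an order and a subgame perfect equilibrium of the public market with welfare at most $(1/4+\varepsilon)\,\mathrm{opt}$.*
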